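# ON PRINCIPAL COMPONENTS AND A RANDOMLY CHOSEN RESPONSE: A MODEL-FREE JUSTIFICATION OF PRINCIPAL COMPONENT REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression on principal components when the response is drawn at random from $N$ given variables and the others are the predictors. For every correlation matrix, the mean $R^2$ on the components with variance above $t$ is at most the share of total variance above $t$, and the area between these two curves is exactly one. Our main result is a sample version for an arbitrary $n\times N$ table, with no model and no eigenvalue gap. Up to an explicit remainder, the error of principal component regression on held-out entries equals the variance that principal component analysis discards. This holds outside an exceptional set of cells, on average over cut-offs in a window above a constant multiple of the largest squared row or column length. For independent bounded observations, a random cut-off and clipped predictions, the risk averaged over responses is at most $1+\epsilon$ times the share beyond the $k$th component, plus $O\{k(1/n+1/N)/\epsilon\}$, for all $k$. For every scree plot, the resulting bound is minimax up to a constant among all methods, supervised or not.

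*Key words and phrases:* Cross-validation, dimension reduction, oracle inequality, principal components, rank-one perturbation, regression.

## 1. Introduction

Principal components are computed without looking at the response, yet the first few often predict it well. Cox (1968) objected that logic does not prevent the response from depending on the last component. Mosteller and Tukey (1977) took the view that nature is not so malicious. Cook (2007) recounts the debate.

Artemiou and Li (2009), proving a conjecture of Li (2007), made the second view precise. If the predictor covariance has no preferred orientation and is independent of the regression coefficients, then an earlier component is more correlated with the response than a later one with probability above one half. Ni (2011), Artemiou and Li (2013) and Jones, Artemiou and Li (2020) refined this and extended it to nonlinear settings. These results concern population components, and they assume a symmetry that detaches the regression from the covariance. A skeptic can simply deny that symmetry.

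Risk bounds for sample principal component regression (PCR) also start from a model for the response. Stock and Watson (2002) and Bing, Bunea, Strimas-Mackey and Wegkamp (2021) assume that it shares latent factors with the predictors. Agarwal, Shah, Shen and Song (2021) assume an approximately linear model whose covariates are nearly of low rank and are observed with noise. Hucker and Wahl (2023), Green and Romanov (2024) and Kim, Fu, Bartlett, Lee and Wu (2026) assume a linear model, and their results depend on how its coefficients align with the components. That alignment is the very point under debate.

We let the data have any structure at all, and randomize only the choice of which variable is to be predicted. Our conclusion is roughly the following.

> On average over the choice of response and over the cut-off, the leading principal components of the other variables predict the response about as well as the scree plot suggests.

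At the population level this is an exact identity (Theorem 3.1). The main result, Theorem 4.1, is a deterministic out-of-sample version for ordinary PCR on any table, whether or not there are more variables than observations. For bounded variables it gives a distribution-free oracle inequality with remainder of order $k(1/n+1/N)$ and no logarithmic factor (Theorem 5.1). That rate is familiar from factor models, and we know of no earlier proof of it for PCR without a model. Unlike the works above, we average over responses, so our results do not contain their bounds for a designated response.

Several ingredients are borrowed. Predicting one entry by PCR on the rest of a table is the cross-validation scheme of Gabriel (2002); see Owen and Perry (2009). Bottmer, Imbens, Spiess and Warnick (2024) treat the target as randomly chosen in their study of synthetic controls. Our cut-off has the same order as that of Chatterjee (2015). Lemma 3.1 belongs to the classical theory of rank-one perturbations (Simon (2005)), and its inequality is related to those of Shawe-Taylor, Williams, Cristianini and Kandola (2005). Resolvent methods for PCR appear in Green and Romanov (2024), and leave-one-out methods in Kim et al. (2026).

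Section 2 gives three examples. Sections 3 and 4 treat population and sample components, and Section 5 treats prediction risk.

## 2. The Phenomenon as Seen Through Three Examples

Let $Z_1,\ldots,Z_N$ have unit variances and correlation matrix $\Sigma$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$. When $Z_j$ is the response, let $\mu_{j1}\ge\mu_{j2}\ge\cdots$ be the variances of the principal components of the other variables. Let $\rho_{jm}$ be the squared correlation of $Z_j$ with the $m$th of them. For $t>0$ put

$$V(t)=\frac1N\sum_{l:\,\lambda_l>t}\lambda_l,\qquad W(t)=\frac1N\sum_{j=1}^N\ \sum_{m:\,\mu_{jm}>t}\rho_{jm}.$$

Thus $V(t)$ is read from the scree plot, while $W(t)$ is the mean $R^2$ of the regression on the components with variance above $t$.

First, let all correlations equal $r\in(0,1)$. Only the first component is correlated with the response, and $\rho_{j1}=(N-1)r^2/\{1+(N-2)r\}$. For large $N$ this is close to $\lambda_1/N$.

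Second, let the variables form two uncorrelated groups, each consisting of $m\ge2$ identical copies. Removing the response makes its own group the smaller one, so $\rho_{j1}=0$ and $\rho_{j2}=1$ for every $j$. The ranks are reversed, but $V$ and $W$ differ only on $[m-1,m)$.

Third, let $N\ge3$ and let all correlations equal $-1/(N-1)$. Every response is then a multiple of the last component, as Cox feared. Here $V$ drops from 1 to 0 at $N/(N-1)$, and $W$ does so at $1/(N-1)$.

In each example $W\le V$, and the area between the curves is 1.

## 3. Formulation and Proof for Population Components

Let $T'$ be a positive semidefinite matrix, $h$ a vector, and $T=T'+hh^T$. Let $(\lambda_l,v_l)$ and $(\mu_m,\xi_m)$ be complete orthonormal eigensystems of $T$ and $T'$, in decreasing order. Let $P_t$ and $P'_t$ be their spectral projections for $(t,\infty)$. Define

$$\alpha_l=(h^Tv_l)^2,\qquad \alpha'_m=(h^T\xi_m)^2,\qquad \pi_{lm}=(h^Tv_l)(v_l^T\xi_m)(\xi_m^Th),$$

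$$D_1(t)=h^T(P_t-P'_t)h,\qquad D_2(t)=\|(P_t-P'_t)h\|^2.$$

**Lemma 3.1.** *With $I_{lm}(t)=1\{\lambda_l>t\}-1\{\mu_m>t\}$, we have*

$$\sum_m\pi_{lm}=\alpha_l,\qquad \sum_l\pi_{lm}=\alpha'_m,\qquad(\lambda_l-\mu_m)\pi_{lm}=\alpha_l\alpha'_m,\tag{3.1}$$

$$D_1(t)=\sum_{l,m}\pi_{lm}I_{lm}(t),\qquad D_2(t)=\sum_{l,m}\pi_{lm}|I_{lm}(t)|.\tag{3.2}$$

*Moreover, $D_1\ge0$ and $\int_0^\infty D_1(t)\,dt=\|h\|^4$.*

**Proof.** The first two identities in (3.1) hold because the bases are complete. The third follows from

$$(\lambda_l-\mu_m)v_l^T\xi_m=v_l^T(T-T')\xi_m=(v_l^Th)(h^T\xi_m).\tag{3.3}$$

Expanding $D_1$ and $D_2=h^TP_th+h^TP'_th-2h^TP_tP'_th$ in the two bases gives (3.2). Hence $\int_0^\infty D_1\,dt=\sum\pi_{lm}(\lambda_l-\mu_m)=\|h\|^4$.

Among all orthogonal projections $P$, the projection $P_t$ maximizes $\operatorname{tr}\{P(T-tI)\}$ and $P'_t$ maximizes $\operatorname{tr}\{P(T'-tI)\}$. Adding the two resulting inequalities gives $\operatorname{tr}\{(P_t-P'_t)(T-T')\}\ge0$, that is, $D_1\ge 0$. ∎

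**Theorem 3.1.** *Let $\Sigma$ be any $N\times N$ correlation matrix.*

1. *We have $W\le V$ and $\int_0^\infty\{V(t)-W(t)\}\,dt=1$. Consequently $V(t+u)-1/u\le W(t)\le V(t)$ for all $t,u>0$.*
2. *If $i<N$ and $\gamma=\min_{l\ne i}|\lambda_l-\lambda_i|>2$, then*

$$\Big(1-\frac2\gamma\Big)\frac{\lambda_i}{N}\ \le\ \frac1N\sum_{j=1}^N\rho_{ji}\ \le\ \Big(1-\frac2\gamma\Big)^{-1}\frac{\lambda_i}{N}.$$

**Proof.** Represent $Z_j$ by the $j$th column $h_j$ of $\Sigma^{1/2}$, so that inner products are covariances and $\sum_jh_jh_j^T=\Sigma$. The standardized principal components of the variables other than $Z_j$ are represented by the unit eigenvectors of $\Sigma-h_jh_j^T$ with positive eigenvalues.

Apply Lemma 3.1 with $T=\Sigma$ and $h=h_j$. Then $\alpha'_m=\rho_{jm}$, and the sum of $\alpha_l$ over $j$ is $\lambda_l$. So $V-W$ is the average of $D_1$ over $j$, which gives the first two claims. Since $V$ and $W$ are nonincreasing, $uW(t)\ge\int_t^{t+u}W\ge uV(t+u)-1$.

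For part 2, Weyl's inequalities give $\lambda_m-1\le\mu_m\le\lambda_m$. Hence $|\lambda_l-\mu_i|$ and $|\lambda_i-\mu_m|$ are at least $\gamma-1$ for $l,m\ne i$. By (3.1),

$$\alpha'_i\Big(1-\sum_{l\ne i}\frac{\alpha_l}{\lambda_l-\mu_i}\Big)=\pi_{ii}=\alpha_i\Big(1-\sum_{m\ne i}\frac{\alpha'_m}{\lambda_i-\mu_m}\Big).$$

Each sum is at most $1/(\gamma-1)$ in absolute value. Therefore $(1-2/\gamma)\alpha_i\le\alpha'_i\le(1-2/\gamma)^{-1}\alpha_i$, and we average over $j$. ∎

Part 1 is a reply to Cox. The components with variance at most $t$ have total squared correlation with the response of at most $1-V(t+u)+1/u$ on average. When large eigenvalues carry most of the variance, few variables can be closely tied to minor components. Part 2 gives a mean version of Li's ordering for well separated components. The second example shows that some separation is needed.

## 4. Formulation and Proof for Sample Components

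Let $A$ be a real $n\times N$ table, $n,N\ge2$, whose rows are units and whose columns are variables. Write its singular value decomposition as $A=\sum_l\sqrt{s_l}\,u_lv_l^T$, with $s_1\ge s_2\ge\cdots>0$. Write $u_{il}$ and $v_{jl}$ for the coordinates of $u_l$ and $v_l$. Put

$$R(t)=\sum_{s_l\le t}\sqrt{s_l}\,u_lv_l^T,\qquad \mathrm{RSS}(t)=\|R(t)\|_F^2=\sum_{s_l\le t}s_l,\qquad K(t)=\#\{l:s_l>t\}.$$

We do not center the columns.

**Definition 4.1.** For a cell $(i,j)$, let $X=\sum_m\sqrt{\mu_m}\,\xi_m\zeta_m^T$ be the singular value decomposition of $A$ with row $i$ and column $j$ deleted. Let $x$ be row $i$ and $y$ be column $j$, each without the entry $A_{ij}$. The *held-out PCR prediction* with cut-off $t$, and its error, are

$$\hat A_{ij}(t)=\sum_{\mu_m>t}\frac{(x^T\zeta_m)(\xi_m^Ty)}{\sqrt{\mu_m}},\qquad e_{ij}(t)=A_{ij}-\hat A_{ij}(t).$$

This is ordinary PCR of $y$ on $X$, evaluated at the new point $x$. Neither the response nor the new unit is used in computing the components.

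We need three lemmas. For complex $w$ define

$$g_{ij}=\sum_l\frac{\sqrt{s_l}\,u_{il}v_{jl}}{w-s_l},\qquad a_i=\sum_l\frac{s_lu_{il}^2}{w-s_l},\qquad b_j=\sum_l\frac{s_lv_{jl}^2}{w-s_l}.$$

We write $\oint f$ for $(2\pi\mathrm i)^{-1}\int_{|w|=t}f(w)\,dw$. Throughout, we ignore the finitely many $t$ at which one of the rational functions involved has a pole.

**Lemma 4.1.** *We have $R_{ij}(t)=\oint g_{ij}$ and*

$$e_{ij}(t)=\oint\frac{g_{ij}}{(1+a_i)(1+b_j)-wg_{ij}^2}.\tag{4.1}$$

*If $h$ is row $i$ of $A$, $T=A^TA$ and $T'=T-hh^T$, then $\oint g_{ij}/(1+a_i)$ is the $j$th coordinate of $(I-P'_t)h$. The corresponding statement holds for columns, with $b_j$ in place of $a_i$.*

**Proof.** The first claim is the residue theorem. For the second, let $z^2=w$ and $\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. The $2\times2$ block of $(zI-\mathcal A)^{-1}$ belonging to row $i$ and column $j$ of $A$ is

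$$\begin{pmatrix}(1+a_i)/z&g_{ij}\\ g_{ij}&(1+b_j)/z\end{pmatrix}.$$

The off-diagonal entry of its inverse is $-w$ times the integrand in (4.1). By the Schur complement formula, this entry also equals $-A_{ij}-x^TX^T(wI-XX^T)^{-1}y$. With $c_m=(x^T\zeta_m)(\xi_m^Ty)/\sqrt{\mu_m}$, the integrand is therefore

$$\frac{A_{ij}-\sum_mc_m}{w}+\sum_m\frac{c_m}{w-\mu_m}.$$

Its residues inside the circle add up to $e_{ij}(t)$.

For the last claim, the Sherman–Morrison formula gives $(wI-T')^{-1}h=(wI-T)^{-1}h/(1+a_i)$. The $j$th coordinate of $(wI-T)^{-1}h$ is $g_{ij}$. ∎

**Lemma 4.2.** *In the setting of Lemma 3.1, suppose $\|h\|^2\le\varepsilon\le1/4$, and put $p=\sum_{\lambda_l>1/2}\alpha_l/\lambda_l$. Then $\int_1^2D_r(t)\,dt\le36\,\varepsilon p$ for $r=1,2$.*

**Proof.** The integral $\int_1^2|I_{lm}|\,dt$ is at most $\min(1,|\lambda_l-\mu_m|)$. It vanishes unless the larger of $\lambda_l,\mu_m$ exceeds 1 and the smaller is below 2. So it is at most

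$$4|\lambda_l-\mu_m|\Big(\frac{1\{\lambda_l>1\}}{\lambda_l}+\frac{1\{\mu_m>1\}}{\mu_m}\Big).$$

By (3.1) and (3.2), $\int_1^2D_r\,dt\le4\varepsilon\,(p+\sum_{\mu_m>1}\alpha'_m/\mu_m)$.

Let $h_1=P_{1/2}h$. For $\mu_m>1$, (3.3) gives

$$|\xi_m^T(h-h_1)|=|\xi_m^Th|\sum_{\lambda_l\le1/2}\frac{\alpha_l}{\mu_m-\lambda_l}\le\frac{|\xi_m^Th|}2,$$

and so $\alpha'_m\le4(\xi_m^Th_1)^2$. Since $T'+I\succeq T+(1-\varepsilon)I$, it follows that $\sum_{\mu_m>1}\alpha'_m/\mu_m\le8h_1^T(T'+I)^{-1}h_1\le8p$. ∎

The next lemma, a standard type of estimate for Cauchy transforms, takes the place of an eigenvalue gap.

**Lemma 4.3.** *Let $f(w)=\sum_lc_ls_l/(w-s_l)$ be a finite sum with $c_l$ real and $s_l>1/2$, and let $0<\eta<1$. The set of $t\in[1,2]$ for which $\sup_{|w|=t}|f(w)|>\eta$ has measure at most $C_\eta\sum_l|c_l|$.*

**Proof.** By splitting $f$ and halving $\eta$, we may assume that all $c_l$ are positive. We may also assume that $c=\sum c_l<\eta/4$, since otherwise the bound is trivial. On the left half of the circle, $|f|\le c$. The terms with $s_l>4$ contribute at most $2c$ anywhere on the circle. Let $f_0$ be the sum of the remaining terms, and let $\lambda=\eta/2$. For each $t$ in the set, we then have $|f_0(w)|>\lambda$ at some $w=te^{\mathrm i\omega}$ with $0<\omega<\pi/2$. This point lies in the cone $|\operatorname{Re}w-t|<\operatorname{Im}w$.

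Since $f_0$ maps the upper half-plane into the lower one, $U=\pi^{-1}\arg\{(\lambda-f_0)/(\lambda+f_0)\}$ is harmonic there, with values in $(0,1)$. It exceeds $1/2$ exactly where $|f_0|>\lambda$. Its boundary function is the indicator of $E=\{x\in\mathbb R:|f_0(x)|>\lambda\}$. Letting $w\to\mathrm i\infty$ in the Poisson formula gives Boole's identity $|E|=2\lambda^{-1}\sum_{s_l\le4}c_ls_l$.

By the Hardy–Littlewood theorem (Garnett (1981, Chap. I)), the set of vertices $t$ whose cone contains a point with $U>1/2$ has measure at most an absolute constant times $|E|$. ∎

We can now state the main result. Write $\operatorname{Av}[f]=\tau^{-1}\int_\tau^{2\tau}f(t)\,dt$. From here on, $C$ and the constants implied by $\lesssim$ are absolute.

**Theorem 4.1.** *Suppose*

1. *$A$ is a real $n\times N$ matrix whose rows and columns all have squared length at most $L$, where $L>0$;*
2. *$\tau\ge400L$ and $k=K(\tau/2)$.*

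*Then there are sets of cells $G_t$, $\tau\le t\le2\tau$, such that, with $S(t)=\sum_{G_t}e_{ij}(t)^2$,*

$$\operatorname{Av}\big[\#G_t^c\big]\le C(n+N)k,\tag{4.2}$$

$$\operatorname{Av}\Big[\sum_{G_t}(e_{ij}-R_{ij})^2\Big]\le CLk,\tag{4.3}$$

$$\operatorname{Av}\big[(S-\mathrm{RSS})_+\big]\le CLk,\tag{4.4}$$

$$\operatorname{Av}\big[(\mathrm{RSS}-S)_+\big]\le CLk\log^2(\tau/L).\tag{4.5}$$

**Proof.** Divide $A$ by $\sqrt\tau$. Then $t\in[1,2]$, and $L$ becomes $\varepsilon=L/\tau\le1/400$. All integrals in $t$ are over $[1,2]$, and $\|\cdot\|_r$ is the norm of $L^r[1,2]$. The rows and columns of $R=R(t)$ have length at most $\sqrt\varepsilon$, and $\|R\|_{\rm op}\le\sqrt2$.

*Step 1: Low and high terms.* Call $l$ high if $s_l>1/2$, so that there are $k$ high indices. Split $g=g^0+g^1$, $a=a^0+a^1$ and $b=b^0+b^1$, where the superscript 1 denotes the sum over high indices. Put

$$p_i=\sum_{\rm high}u_{il}^2,\qquad q_j=\sum_{\rm high}v_{jl}^2.$$

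Then $p_i,q_j\le2\varepsilon$ and $\sum p_i=\sum q_j=k$. For $|w|\ge1$ we have $|a_i^0|,|b_j^0|\le2\varepsilon/|w|$, and the rows and columns of $g^0$ have length at most $2\sqrt\varepsilon/|w|$.

Write $w=te^{\mathrm i\omega}$ with $|\omega|\le\pi$, and let $\kappa_l=s_l/|w-s_l|$ for high $l$. If $s_l>4$ then $\kappa_l\le2$. Otherwise $|w-s_l|^2\ge(t-s_l)^2+2\omega^2/\pi^2$. Hence, for fixed $\omega$,

$$\|\kappa_l\|_r\lesssim|\omega|^{1/r-1},\qquad r\in\{3/2,\,2,\,\infty\}.\tag{4.6}$$

Define

$$\phi_i=\sum_{\rm high}u_{il}^2\kappa_l,\qquad\psi_j=\sum_{\rm high}v_{jl}^2\kappa_l,\qquad\chi_i^2=\sum_{\rm high}u_{il}^2\kappa_l^2.$$

Then $|a^1_i|\le\phi_i$, $|b^1_j|\le\psi_j$ and $|g^1_{ij}|\le\phi_i+\psi_j$. Row $i$ of $g^1$ has length at most $\sqrt2\chi_i$.

Let $\bar\phi_i=\min(1,\phi_i)$ and $\bar\psi_j=\min(1,\psi_j)$. From (4.6) and $\bar\phi_i^2\le\phi_i^{3/2}$ we obtain

$$\begin{aligned}\|\bar\phi_i\|_1&\lesssim p_i|\omega|^{-1/3},&\|\bar\phi_i\|_2&\lesssim p_i^{3/4}|\omega|^{-1/4},\\ \|\bar\phi_i\|_\infty&\lesssim\min(1,p_i/|\omega|),\qquad&\|\chi_i\|_2&\lesssim(p_i/|\omega|)^{1/2}.\end{aligned}\tag{4.7}$$

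*Step 2: The exceptional cells.* Let $\nu_{ij}=|a^1_i|+|b^1_j|+|g^1_{ij}|$. Let $G_t$ consist of the cells for which $\nu_{ij}\le1/10$ on the whole circle $|w|=t$. Applying Lemma 4.3 to each of the three terms gives

$$\big|\{t:(i,j)\notin G_t\}\big|\lesssim p_i+q_j.\tag{4.8}$$

Summing over cells proves (4.2).

*Step 3: Decomposition of the error.* Suppress the subscripts, and let $\Pi=(1+a)(1+b)$. The integrand of (4.1) equals

$$\frac g{1+a}+\frac g{1+b}-g+gU+\Psi,\qquad\text{where}\quad U=\frac{ab}{\Pi},\quad\Psi=\frac{wg^3}{\Pi(\Pi-wg^2)}.$$

Let $U^0$ and $\Psi^0$ be these expressions evaluated at $(g^0,a^0,b^0)$. By Step 1, $g^0U^0+\Psi^0$ is analytic in $|w|\ge1$ and is $O(|w|^{-2})$ at infinity. Its contour integral therefore vanishes. So on $G_t$,

$$e=R+H+Q,\qquad H=H_1+H_2+H_3,$$

where, entry by entry,

$$H_1=\oint\frac g{1+a}-R,\qquad H_2=\oint\frac g{1+b}-R,\qquad H_3=\oint g^1U^0,$$

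$$Q=\oint\{g(U-U^0)+\Psi-\Psi^0\}.$$

The matrix $H$ is defined on all cells, while $Q$ is used only on $G_t$.

*Step 4: The matrix $H$.* We show that

$$\int\big\{\|H\|_F^2+|\operatorname{tr}(R^TH)|\big\}\,dt\lesssim\varepsilon k.\tag{4.9}$$

Take $h$ to be row $i$ of $A$, as in Lemma 4.1. Row $i$ of $R$ is $(I-P_t)h$, and row $i$ of $H_1$ is $(P_t-P'_t)h$. The latter has squared length $D_2(t)$, and twice its inner product with the former is $D_1(t)-D_2(t)$. Lemma 4.2 applies with $p=p_i$. Summing over $i$ gives (4.9) for $H_1$. The same argument for columns gives it for $H_2$.

The matrix with entries $g^1_{ij}U^0_{ij}$ is $\Lambda g^1\Lambda'$, where $\Lambda$ and $\Lambda'$ are diagonal with entries $a^0_i/(1+a^0_i)$ and $b^0_j/(1+b^0_j)$. These entries are $O(\varepsilon)$. The matrix thus has nuclear norm $\lesssim\varepsilon^2\sum\kappa_l$ and Frobenius norm $\lesssim\varepsilon^2(\sum\kappa_l^2)^{1/2}$. Using $\|R\|_{\rm op}\le\sqrt2$, (4.6) and Minkowski's inequality,

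$$\int|\operatorname{tr}(R^TH_3)|\,dt\lesssim\varepsilon^2k\int_{-\pi}^\pi|\omega|^{-1/3}d\omega,\qquad\Big(\int\|H_3\|_F^2\,dt\Big)^{1/2}\lesssim\varepsilon^2\sqrt k\int_{-\pi}^\pi|\omega|^{-1/2}d\omega.$$

This proves (4.9).

*Step 5: The remainder $Q$.* We show that

$$\int\sum_{G_t}\big(|R_{ij}Q_{ij}|+Q_{ij}^2\big)\,dt\lesssim\varepsilon k.\tag{4.10}$$

Fix a cell in $G_t$ and a point $w$ on the circle. Along the segment from $(g^0,a^0,b^0)$ to $(g,a,b)$ we have $|a|,|b|\le0.105$ and $|g|\le0.2$. Hence $|\Pi|\ge0.8$ and $|wg^2|\le0.08$. On this segment the gradient of $U$ is $O(\varepsilon+\nu)$, and that of $\Psi$ is $O(|g^0|^2+|g^1|^2)$. Since $|g^1|\le\nu$, the integrand of $Q$ is

$$\lesssim\ \nu|g^0|+\nu(\varepsilon+\nu)|g^1|.$$

Also $\nu_{ij}\le2(\bar\phi_i+\bar\psi_j)$. Therefore $|Q_{ij}|\lesssim\int_{-\pi}^\pi(F_{ij}+F'_{ij})\,d\omega$, where

$$F_{ij}=\bar\phi_i|g^0_{ij}|+\bar\phi_i(\varepsilon+\bar\phi_i)|g^1_{ij}|$$

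and $F'_{ij}$ has $\bar\psi_j$ in place of $\bar\phi_i$. By the symmetry between rows and columns it suffices to treat $F$. Its $i$th row has length $\lesssim f_i$, where

$$f_i=\sqrt\varepsilon\,\bar\phi_i+\bar\phi_i(\varepsilon+\bar\phi_i)\chi_i.$$

By (4.7) and the Cauchy–Schwarz inequality,

$$\|f_i\|_1\lesssim\sqrt\varepsilon\,p_i|\omega|^{-1/3}+\{\varepsilon+\min(1,p_i/|\omega|)\}\,p_i^{5/4}|\omega|^{-3/4}.$$

The integral of this over $\omega$ is $\lesssim\sqrt\varepsilon p_i+\varepsilon p_i^{5/4}+p_i^{3/2}\lesssim\sqrt\varepsilon p_i$. Each row of $R$ has length at most $\sqrt\varepsilon$, so summing over $i$ bounds the first term in (4.10).

Again by (4.7), and because $p_i\le2\varepsilon$,

$$\Big(\sum_i\|f_i\|_2^2\Big)^{1/2}\lesssim\sqrt{\varepsilon k}\,|\omega|^{-1/4}+\sqrt k\,\min(1,\varepsilon/|\omega|)\,|\omega|^{-1/2}.$$

The integral of this over $\omega$ is $\lesssim\sqrt{\varepsilon k}$. Minkowski's inequality now bounds the second term in (4.10).

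*Step 6: Conclusion.* Inequality (4.3) follows from (4.9) and (4.10). Expanding $(R+H+Q)^2$ on $G_t$ and using the same two bounds gives

$$\int\Big|S-\mathrm{RSS}+\sum_{G_t^c}(R_{ij}+H_{ij})^2\Big|\,dt\lesssim\varepsilon k.$$

This proves (4.4). For (4.5), it remains to show that $\int\sum_{G_t^c}R_{ij}^2\,dt\lesssim\varepsilon k\log^2(1/\varepsilon)$. We use the Rademacher–Menshov argument.

Let $J$ be the least integer with $2^{-J}\le\varepsilon$, and let $t'$ be $t$ rounded down to a multiple of $2^{-J}$. Write

$$R(t)=R(1/2)+\{R(t)-R(t')\}+\{R(t')-R(1/2)\}.$$

By (4.8), the first term contributes $\lesssim\sum_{i,j}R_{ij}(1/2)^2(p_i+q_j)\le2\varepsilon k$. The second satisfies $\int\|R(t)-R(t')\|_F^2\,dt\le2\varepsilon k$.

The third term is a sum of at most $J+1$ increments of $R$ over dyadic subintervals of $(1/2,2]$, of lengths at least $2^{-J}$. For each length, the squared Frobenius norms of all such increments add up to at most $2k$. Hence

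$$\sum_{i,j}\max_t\{R_{ij}(t')-R_{ij}(1/2)\}^2\le2k(J+1)^2.$$

By (4.8), each cell is exceptional on a set of measure $\lesssim\varepsilon$. This gives the required bound. Undoing the scaling turns $\varepsilon k$ into $Lk$. ∎

If the entries are bounded, the exceptional cells can be included. Suppose $|A_{ij}|\le1$, clip each prediction to $[-1,1]$, and let $\mathrm{PRESS}(t)$ be the resulting sum of squared errors over all $nN$ cells.

**Corollary 4.1.** *If $|A_{ij}|\le1$ for all $i,j$, then for every $\tau\ge400(n+N)$,*

$$\operatorname{Av}[(\mathrm{PRESS}-\mathrm{RSS})_+]\le C(n+N)K(\tau/2).\tag{4.11}$$

*Moreover, $\int_0^\infty(\mathrm{PRESS}-\mathrm{RSS})_+\,dt\le C(n+N)nN$.*

**Proof.** Take $L=n+N$. Since $\mathrm{PRESS}\le S+4\,\#G_t^c$, (4.11) follows from (4.2) and (4.4). For the second claim, use $\mathrm{PRESS}\le4nN$ below $400(n+N)$. Above that level, multiply (4.11) by $\tau$ and sum over a dyadic sequence of $\tau$, noting that $\sum_\tau\tau K(\tau/2)\le4\sum_ls_l\le4nN$. ∎

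The area bound is the sample counterpart of Theorem 3.1, and its order is exact. For the table of ones, $\mathrm{PRESS}-\mathrm{RSS}=nN$ on $[(n-1)(N-1),nN)$, an interval of length $n+N-1$. The same table shows that (4.11) cannot hold at every single cut-off.

There is also a statement for individual responses. By (4.2), (4.3) and the triangle inequality, the root mean square of the clipped errors in column $j$ exceeds that of column $j$ of $R(t)$ by at most some $d_j(t)$, where

$$\operatorname{Av}\Big[\frac1N\sum_jd_j^2\Big]\le Ck\Big(\frac1n+\frac1N\Big).$$

When the right side is small, $d_j(t)$ is small for most responses and cut-offs.

## 5. Prediction Risk and the Value of Supervision

Now let the rows of $A$ be independent copies of a random vector $Z\in[-1,1]^N$. A *method* predicts $A_{nj}$ from all the other entries of $A$. Its *risk* is the mean squared error, averaged over $j$.

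Let $\theta_1\ge\cdots\ge\theta_N$ be the eigenvalues of $E(ZZ^T)/N$, and put

$$\Theta_k=\sum_{l>k}\theta_l,\qquad\delta=\frac1n+\frac1N.$$

By the Eckart–Young theorem, $\Theta_k$ is the least average squared error with which the $N$ variables can be approximated by linear combinations of any $k$ random variables.

Let $\mathcal R_B$ be the risk of clipped PCR when the cut-off is drawn uniformly from $[\tau,2\tau]$, with $\tau=B(n+N)$. By Jensen's inequality, the upper bounds below also hold for the nonrandom rule that averages the clipped predictions over this interval.

**Theorem 5.1.** *There is an absolute constant $B_0$ such that the following hold.*

1. *For every distribution on $[-1,1]^N$, every $B\ge400$ and every $k\ge0$,*
$$\mathcal R_B\le(1+C/B)\,\Theta_k+CBk\delta.$$
2. *Suppose also that the coordinates of $Z$ are conditionally independent given some random element $F$. Let $\sigma^2=N^{-1}\sum_jE\operatorname{Var}(Z_j|F)$, and define $\Theta_k^F$ as $\Theta_k$ with $E(Z|F)$ in place of $Z$. Then every method has risk at least $\sigma^2$, and for $B\ge B_0$ and $k\ge1$,*
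$$\mathcal R_B\le\sigma^2+(1+C/B)\,\Theta^F_k+CBk\delta.$$

**Proof.** The rows are exchangeable, so $nN\mathcal R_B=E\operatorname{Av}[\mathrm{PRESS}]$. For $t\le2\tau$,

$$\mathrm{RSS}(t)\le\sum_{l>k}s_l+2k\tau,\qquad K(\tau/2)\le k+\frac2\tau\sum_{l>k}s_l.\tag{5.1}$$

Projecting the rows on the first $k$ eigenvectors of $E(ZZ^T)$ shows that $E\sum_{l>k}s_l\le nN\Theta_k$. Substituting in (4.11) proves part 1.

In part 2, given the value of $F$ for unit $n$, the entry $A_{nj}$ is independent of all the others. This gives the lower bound.

Let $M$ be the table of conditional means. Let $M_k$ be $M$ with its rows projected on the first $k$ eigenvectors of the second moment matrix of $E(Z|F)$. Then $E\|M-M_k\|_F^2=nN\Theta_k^F$, and

$$E\sum_{l>k}s_l\le E\|A-M_k\|_F^2=nN(\sigma^2+\Theta^F_k).$$

Given the latent elements, the entries of $A-M$ are independent, centered and bounded by 2. The norm of such a matrix exceeds $C(\sqrt n+\sqrt N+x)$ with probability at most $2e^{-x^2}$ (Vershynin (2018, Theorem 4.4.5)). So for $B\ge B_0$ we have $\|A-M\|_{\rm op}^2\le\tau/8$, except with probability $2e^{-(n+N)}$.

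On this event, Weyl's inequality gives $K(\tau/2)\le k+(8/\tau)\|M-M_k\|_F^2$. Off it, we use $K\le\min(n,N)$, which adds at most $Ce^{-(n+N)}\le C\delta$ to the risk. The first inequality in (5.1) and (4.11) now complete the proof. ∎

In a $k$-factor model with conditionally independent errors, $\Theta_k^F=0$, and the excess risk is $O(k\delta)$ however weak the factors are. Part 2 also allows the variables to depend nonlinearly on $F$. Part 1 needs no latent structure at all. With $B=400$ it gives

$$\mathcal R_B\le C\min_k(\Theta_k+k\delta)=C\sum_l\min(\theta_l,\delta).$$

We next show that no use of the response can improve this bound, whatever the scree plot.

**Proposition 5.1.** *Let $\vartheta_1\ge\cdots\ge\vartheta_N\ge0$ have sum at most 1. Consider the distributions on $[-1,1]^N$ with $\Theta_k\le\sum_{l>k}\vartheta_l$ for all $k\ge0$. The worst-case risk of any method over this class is at least $\frac16\sum_l\min(\vartheta_l,\delta)$.*

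**Proof.** Let $\vartheta'_l=\min\{\vartheta_l,1/\min(n,N)\}$, so that $\vartheta'_l\ge\frac12\min(\vartheta_l,\delta)$.

If $N\le n$, let the $Z_l$ be independent and equal to $\pm\sqrt{N\vartheta'_l}$ with equal probabilities. This distribution is in the class, and every method has risk at least $\sum\vartheta'_l$.

If $n<N$, draw independent uniform sign vectors $z_1,\ldots,z_N\in\{-1,1\}^N$. Let $Z=z_l$ with probability $\vartheta'_l$, and $Z=0$ otherwise. Projecting on the span of $z_1,\ldots,z_k$ shows that every such distribution is in the class.

With probability $\sum\vartheta'_l(1-\vartheta'_l)^{n-1}\ge e^{-1}\sum\vartheta'_l$, row $n$ has a label $l$ that occurs in no other row. Given this event, $A_{nj}$ is a fair sign independent of the other entries. The risk averaged over the sign vectors is therefore at least $e^{-1}\sum\vartheta_l'$, and $2e<6$. ∎

For a large family of supervised methods, a comparison holds for each population separately. Call a method a *span method* if its prediction is $\beta^Tx$, where $\beta$ is computed from the first $n-1$ rows and lies in the row space of $X$. Examples are ridge regression, partial least squares and minimum norm least squares.

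**Proposition 5.2.** *If $Z\in[-1,1]^N$ and $E(ZZ^T)\succeq\sigma_0^2I$ with $\sigma_0>0$, then the risk $\mathcal R$ of any span method satisfies*

$$\sqrt{\mathcal R}\ge\sqrt{\Theta_n}-\sqrt{2n/(N\sigma_0^2)}.$$

**Proof.** Fix the first $n-1$ rows, and let $\mathcal L\subset\mathbb R^N$ be their span. Let $\ell_j$ be the $j$th diagonal entry of the projection on $\mathcal L$, so that $\sum\ell_j\le n$. Let $r_j\le1$ be the $L^2$ distance from $Z_j$ to $\{c^TZ:c\in\mathcal L\}$. Then $N^{-1}\sum r_j^2\ge\Theta_n$.

For response $j$, the vector $\beta$ is some $c\in\mathcal L$ with its $j$th coordinate deleted. The prediction error is $(1+c_j)Z_j-c^TZ$. Its $L^2$ norm $E_j$ satisfies $E_j\ge|1+c_j|r_j$ and $E_j\ge\sigma_0\|\beta\|$.

We claim that $r_j\le E_j+\sqrt{2\ell_j}/\sigma_0$. Since $\sigma_0\le1$, this is trivial if $E_j>1$ or $\ell_j>1/2$. Otherwise, $c_j^2\le\ell_j\|c\|^2$ gives $c_j^2\le2\ell_j\|\beta\|^2\le2\ell_j/\sigma_0^2$, and the claim follows from $r_j\le E_j+|c_j|$. Take root mean squares over $j$ and over the sample. ∎

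Under the assumptions of Proposition 5.2, suppose $N\ge B^2n/\sigma_0^2$. Taking $k=n$ in Theorem 5.1 shows that clipped PCR with $\lceil B^2n\rceil$ rows has risk at most $C/B$ above that of any span method with $n$ rows. So when variables are plentiful, and up to any fixed tolerance, these methods save at most a constant factor in sample size for a random response.

These results have limits. They concern averages over responses and cut-offs, and a particular response can still defeat the leading components. They promise little when the scree plot is flat, as in the third example of Section 2. The constants have not been optimized, and we do not know whether the logarithm in (4.5) is needed. For a response that differs in kind from its predictors, supervised reduction (Cook (2007)) may gain a great deal.
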